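\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\MC}{\textsc{MC}}
\newcommand{\RH}{\textsc{RH}}
\newcommand{\DEC}{\texttt{DEC}}

\title{Robust Scheduling with Classification Models:\\ A Simpler Proof by Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of minimizing total completion time on one machine when job sizes are known only through a classifier and its confusion matrix. Dugois, Fagnon and Lucarelli showed that running the predicted classes in order of average size is optimal in three senses: for the worst-case cost, for the expected cost among non-adaptive algorithms, and, with two classes, for the worst-case regret among deterministic algorithms. We give a short, self-contained proof of this result. It rests on the fact that an algorithm controls only the pairs of jobs lying in different predicted classes. Counting these pairs removes all exchange arguments, as well as the use of an optimal algorithm for chain constraints. The same count shows that the regret statement fails with three classes, which disproves a conjecture of these authors. It also shortens the analysis of their randomized algorithm, and raises their lower bound on the benefit of adaptivity from $4/3$ to $3/2$.

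\par\bigskip\noindent\textbf{Keywords:} Scheduling, Robustness, Confusion Matrix, Pairwise Delays, Regret
\end{abstract}

\section{Introduction}

A scheduler often has to order jobs before it knows how long they take. For the sum of completion times this is costly, because a long job started too early delays everything behind it. Predictions can reduce the loss, provided that something is known about their errors.

Dugois, Fagnon and Lucarelli~\cite{DFL} recently proposed to describe these errors by the \emph{confusion matrix} of a classifier. The classifier sorts the jobs into queues, and the matrix tells how many jobs of each size every queue holds. Only the order inside the queues is hidden. Their main result is that a single rule, \textsc{Min-Cost}, which empties the queues one by one in order of average size, is optimal for three different robustness criteria.

Their proof treats each criterion separately. Two exchange arguments locate the worst scenario for the cost and for the regret, and the optimal algorithm for scheduling chains is then applied to each of these scenarios. In this paper, we show that none of these steps is needed. Two jobs of the same queue cost the same to every algorithm, while the pairs of jobs from different queues cost the same to \textsc{Min-Cost} in every scenario. It only remains to bound what the latter pairs cost to a competitor.

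\section{Model Definition and Contributions}
\label{sec.model}

We use the model of~\cite{DFL}. There are $n$ jobs to run on one machine without preemption. Each job $a$ has a processing time, or \emph{size}, $p_a\in\{\lambda_1,\ldots,\lambda_K\}$, where $0\le\lambda_1<\cdots<\lambda_K$. The cost of a schedule is the sum of its completion times.

\medskip\noindent\textbf{Knowledge model.} The jobs are split into queues $\R_1,\ldots,\R_K$, one per predicted class. The scheduler knows the number $e_{k\ell}$ of jobs of size $\lambda_\ell$ in $\R_k$, and it learns the size of an individual job when this job ends. Let $n_k=|\R_k|$, and let $\bar p_k$ be the average size in $\R_k$ (say $0$ if $\R_k$ is empty). We number the queues so that $\bar p_1\le\cdots\le\bar p_K$.

A classifier is \emph{binary} if $K=2$. Then $\R_k$ holds $s_k$ small jobs of size $\lambda_s$ and $L_k$ large jobs of size $\lambda_L$, and $\bar p_1\le\bar p_2$ gives
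\begin{equation}
    \label{eq.binary}
    s_2L_1\le s_1L_2.
\end{equation}

\medskip\noindent\textbf{Uncertainty model.} A \textbf{scenario} $\sigma$ fixes the order of every queue. A \textbf{sequence} $r=(r[1],\ldots,r[n])$ contains each index $k$ exactly $n_k$ times; at step $u$, it runs the first remaining job of $\R_{r[u]}$. We write $\tilde C^r_\sigma$ for the cost of $r$ on $\sigma$, and $\tilde C^*_\sigma=\min_r\tilde C^r_\sigma$. A \textbf{non-adaptive} algorithm chooses its sequence in advance, whereas an \textbf{adaptive} one may use the sizes seen so far. The cost of algorithm $\mathcal A$ on $\sigma$ is $\tilde C^{\mathcal A}_\sigma$.

\medskip\noindent\textbf{Robustness criteria.} The \textsc{Min-Max}, \textsc{Min-Expectation} and \textsc{Min-Max Regret} problems ask for an algorithm minimizing, respectively,
\[
    \max_\sigma\tilde C^{\mathcal A}_\sigma,\qquad
    \E_\sigma\big[\tilde C^{\mathcal A}_\sigma\big],\qquad
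    \max_\sigma\big\{\tilde C^{\mathcal A}_\sigma-\tilde C^*_\sigma\big\},
\]
where $\sigma$ is uniformly distributed in the second expression. For a randomized algorithm, $\tilde C^{\mathcal A}_\sigma$ is replaced by its expectation over the random choices of the algorithm.

\medskip\noindent\textbf{Contributions and organization.} Section~\ref{sec.related} discusses earlier work and the ideas that we borrow. Section~\ref{sec.main} proves the main result of~\cite{DFL}, which consists of Theorems~\ref{th.max}--\ref{th.lb} (numbered as in that paper), without using any outside result. We then show that its restriction to two classes for the regret cannot be lifted, even for non-adaptive algorithms (Proposition~\ref{prop.three}). Section~\ref{sec.beyond} is not needed for the main result. It applies the same count to the randomized regret bound of~\cite{DFL} (Theorem~\ref{th.rand}), and strengthens their gap between adaptive and non-adaptive algorithms (Theorem~\ref{th.gap}). We do not revisit their dynamic program.

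\section{Related Work}
\label{sec.related}

The only earlier proof of Theorems~\ref{th.max}--\ref{th.lb} that we know is the original one~\cite{DFL}. Besides its two exchange lemmas, it relies on the optimality of the prefix-average algorithm for $1|\text{chains}|\sum C_j$~\cite{CMM} and of the Shortest Expected Processing Time rule~\cite{Pinedo}. Our Lemma~\ref{lem.prefix} proves in one computation the special cases of these two results that Theorems~\ref{th.max} and~\ref{th.exp} require, and our regret bounds require neither. Comparing the prefixes of a block of jobs with its average is a classical idea in scheduling with precedence constraints; see Sidney~\cite{Sidney}, and Goemans and Williamson~\cite{GW}.

In the non-clairvoyant setting, writing the cost as a sum of pairwise delays is a standard technique, used for instance by Motwani et al.~\cite{MPT}. Closest to our analysis of the regret, Lindermayr and Megow~\cite[Lemma~9]{LM} express the excess cost of a job order as a weighted count of inversions. What we add is to keep only the pairs that straddle two queues.

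Finally, three constructions come from~\cite{DFL}: the adversary and comparison schedule of Theorem~\ref{th.lb}, the algorithm of Theorem~\ref{th.rand} with its probabilities, and the instances of Theorem~\ref{th.gap}. For the first two, only the analysis changes. The policy that we run on the third is a queue version of a rule analyzed by Benomar et al.~\cite{BCLS}, which applies Round-Robin and completes a job as soon as it emits a signal.

\section{A Pairwise Analysis of the Oblivious Algorithm}
\label{sec.main}

The algorithm \textsc{Min-Cost} (\MC) runs all of $\R_1$, then all of $\R_2$, and so on.

In any schedule, each job contributes its own size to the cost, and each pair of jobs contributes the size of the one that runs first. We call the latter amount the \emph{delay} of the pair. A \emph{cross pair} consists of two jobs from different queues, and $D^r_\sigma$ denotes the total delay of the cross pairs. The rest of the cost is what the queues would pay on separate machines. Thus, if $P^\sigma_k(t)$ is the total size of the first $t$ jobs of $\R_k$, we have
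\begin{equation}
    \label{eq.split}
    \tilde C^r_\sigma=I_\sigma+D^r_\sigma,
    \qquad\text{where}\quad
    I_\sigma=\sum_{k=1}^K\sum_{t=1}^{n_k}P^\sigma_k(t).
\end{equation}
The term $I_\sigma$ does not depend on the sequence. For \textsc{Min-Cost}, the other term does not depend on the scenario: each job of $\R_j$ waits for the whole of $\R_i$ when $i<j$, so $D^{\MC}_\sigma$ always equals
\[
    \Delta=\sum_{i<j}n_in_j\,\bar p_i.
\]

\subsection{\textsc{Min-Max} problem}

\begin{theorem}
    \label{th.max}
    No algorithm, even adaptive or randomized, has a smaller worst-case cost than \textsc{Min-Cost}.
\end{theorem}

This theorem and the next one follow from the same lemma.

\begin{lemma}
    \label{lem.prefix}
    Let $\sigma$ be a random scenario such that $\E[P^\sigma_k(t)]\ge t\,\bar p_k$ for all $k$ and $0\le t\le n_k$. Then $\E[D^r_\sigma]\ge\Delta$ for every fixed sequence $r$.
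\end{lemma}
\begin{proof}
    Let $t_k(u)$ be the number of occurrences of $k$ in $r$ before step $u$. The job of step $u$ waits for the first $t_k(u)$ jobs of $\R_k$, hence
    \[
        \E[D^r_\sigma]
        =\sum_{u}\sum_{k\ne r[u]}\E\big[P^\sigma_k(t_k(u))\big]
        \ge\sum_{u}\sum_{k\ne r[u]}t_k(u)\,\bar p_k
        =\sum_{\substack{v<u\\ r[v]\ne r[u]}}\bar p_{r[v]}.
    \]
    For $i<j$, exactly $n_in_j$ terms of the last sum have $\{r[v],r[u]\}=\{i,j\}$, and each of them is at least $\bar p_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.max}]
    Let $\DEC$ be a scenario that sorts every queue from largest to smallest. It maximizes every prefix sum, so $P^{\DEC}_k(t)\ge t\,\bar p_k$, and $I_{\DEC}\ge I_\sigma$ for all $\sigma$. Applying Lemma~\ref{lem.prefix} to the constant scenario $\DEC$ gives, for all $r$ and $\sigma$,
    \[
        \tilde C^r_{\DEC}\ge I_{\DEC}+\Delta\ge I_\sigma+\Delta=\tilde C^{\MC}_\sigma.
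    \]
    Every run of any algorithm on $\DEC$ follows some sequence $r$, which proves the theorem.
\end{proof}

\subsection{\textsc{Min-Expectation} problem}

\begin{theorem}
    \label{th.exp}
    On a uniformly random scenario, no non-adaptive algorithm has a smaller expected cost than \textsc{Min-Cost}.
\end{theorem}
\begin{proof}
    Each position of $\R_k$ holds a job of expected size $\bar p_k$, so $\E[P^\sigma_k(t)]=t\,\bar p_k$. By Lemma~\ref{lem.prefix}, every sequence $r$ chosen in advance satisfies $\E[\tilde C^r_\sigma]\ge\E[I_\sigma]+\Delta=\E[\tilde C^{\MC}_\sigma]$.
\end{proof}

\subsection{\textsc{Min-Max Regret} problem}

\begin{theorem}
    \label{th.ub}
    On every instance,
    \[
        \max_\sigma\big\{\tilde C^{\MC}_\sigma-\tilde C^*_\sigma\big\}
        =\sum_{1\le k<\ell\le K}(\lambda_\ell-\lambda_k)\sum_{1\le i<j\le K}e_{jk}e_{i\ell}.
    \]
    For a binary classifier, this value is $s_2L_1(\lambda_L-\lambda_s)$.
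\end{theorem}

\begin{theorem}
    \label{th.lb}
    For a binary classifier, every deterministic algorithm, adaptive or not, has regret at least $s_2L_1(\lambda_L-\lambda_s)$ on some scenario.
\end{theorem}

Call a cross pair an \emph{inversion} if the job that runs first is strictly larger than the other, and let its \emph{weight} be the difference of the two sizes. Let $X^r_\sigma\ge0$ be the total weight of the inversions. The delay of a cross pair is its smaller size, plus its weight if it is an inversion. By~\eqref{eq.split}, the difference $\tilde C^r_\sigma-X^r_\sigma$ is therefore independent of $r$, and
\begin{equation}
    \label{eq.regret}
    \tilde C^r_\sigma-\tilde C^*_\sigma=X^r_\sigma-\min_{r'}X^{r'}_\sigma.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th.ub}]
    In every scenario, the inversions of \textsc{Min-Cost} are the pairs made of a job of size $\lambda_\ell$ in $\R_i$ and a job of size $\lambda_k$ in $\R_j$, with $i<j$ and $k<\ell$. So $X^{\MC}_\sigma$ is the stated sum, and it bounds the regret by~\eqref{eq.regret}. Equality holds when every queue is sorted from smallest to largest, since merging the queues by size then creates no inversion.
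\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.lb}]
    We may assume $s_2L_1>0$, so that $L_2>0$ by~\eqref{eq.binary}. Run the algorithm on $\DEC$ until some queue $\R_i$ has no large job left. At this point it has run only large jobs: $L_i$ from $\R_i$, and some number $y$ from the other queue $\R_j$. Form $\sigma$ from $\DEC$ by moving the small jobs of $\R_j$ directly behind its first $y$ jobs.

    The algorithm starts with the same $L_i+y$ jobs on $\sigma$, so it makes at least $L_is_j+ys_i$ inversions. Now consider the schedule that runs $\R_j$ and inserts all of $\R_i$ right after the small jobs of $\R_j$. It makes only $ys_i$ inversions. Every inversion has weight $\lambda_L-\lambda_s$, and $L_is_j\ge s_2L_1$ by~\eqref{eq.binary}, so~\eqref{eq.regret} gives the result.
\end{proof}

This completes the proof of the main result. It is conjectured in~\cite{DFL} that \textsc{Min-Cost} minimizes the worst-case regret among deterministic algorithms for every $K$. Five jobs suffice to refute this.

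\begin{proposition}
    \label{prop.three}
    There is an instance with $K=3$ on which \textsc{Min-Cost} has worst-case regret $4$, while a fixed sequence has worst-case regret at most $3$.
\end{proposition}
\begin{proof}
    Let $\R_1$ and $\R_2$ each hold one job of size $1$ and one of size $3$, and let $\R_3$ hold one job of size $2$. All three averages are equal. However the tie is broken, Theorem~\ref{th.ub} gives $2+1+1=4$.

    Take $r=(1,2,1,2,3)$, and let $d\in\{0,1,2\}$ be the number of queues ordered as $(3,1)$. The first four jobs have sizes $(1,1,3,3)$, $(1,3,3,1)$, $(3,1,1,3)$ or $(3,3,1,1)$. In each case they form $d$ inversions, each of weight $2$. The last job adds two inversions of weight $1$. Hence $X^r_\sigma=2,4,6$ for $d=0,1,2$.

    In any sequence, each queue ordered as $(3,1)$ forms an inversion of weight $1$ with the job of $\R_3$. If $d=2$, the earlier job of size $3$ also precedes the job of size $1$ of the other queue. Hence $\min_{r'}X^{r'}_\sigma\ge0,1,4$ for $d=0,1,2$, and the regret of $r$ is at most $2,3,2$, respectively.
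\end{proof}

\section{Beyond Non-Adaptivity}
\label{sec.beyond}

We now apply~\eqref{eq.split} and~\eqref{eq.regret} to the two settings in which~\cite{DFL} improves on \textsc{Min-Cost}.

\subsection{Randomization for \textsc{Min-Max Regret}}

Consider a binary classifier with both queues nonempty (otherwise there is only one sequence). Split $\R_k$ into its \emph{head} $H_k$, made of its first $s_k$ jobs, and its \emph{tail} $T_k$. The algorithm \textsc{Rand-Half} (\RH) of~\cite{DFL} runs
\[
    H_1T_1H_2T_2,\qquad H_1H_2T_1T_2,\qquad\text{or}\qquad H_2H_1T_2T_1,
\]
with respective probabilities $\alpha=(\alpha_1,\alpha_2,\alpha_3)$. Let $Z=|L_1L_2-s_1s_2|$. The probabilities, and the gain $\delta$ over \textsc{Min-Cost}, are as follows.
\begin{description}
    \item[Case 1:] $s_1\le L_1$ and $s_2\le L_2$, not both with equality. Then
    \[
        \alpha=\tfrac1Z\big((L_1-s_1)(L_2-s_2),\ s_1(L_2-s_2),\ s_2(L_1-s_1)\big),
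        \qquad\delta=\tfrac1Z\,s_2^2(L_1-s_1)^2.
    \]
    \item[Case 2:] $L_1\le s_1$ and $L_2\le s_2$, not both with equality. Then
    \[
        \alpha=\tfrac1Z\big((s_1-L_1)(s_2-L_2),\ L_2(s_1-L_1),\ L_1(s_2-L_2)\big),
        \qquad\delta=\tfrac1Z\,L_1^2(s_2-L_2)^2.
    \]
    \item[Case 3:] any other matrix. Then $\alpha=(1,0,0)$ and $\delta=0$.
\end{description}

\begin{theorem}
    \label{th.rand}
    On every scenario $\sigma$, we have $\E[\tilde C^{\RH}_\sigma]-\tilde C^*_\sigma\le(s_2L_1-\delta)(\lambda_L-\lambda_s)$.
\end{theorem}
\begin{proof}
    Case~3 is Theorem~\ref{th.ub}. In the other two cases, let $m_k=\min(s_k,L_k)$. Substitution shows that the $\alpha_i$ sum to $1$ and that
    \begin{equation}
        \label{eq.alpha}
        \alpha_2L_1+\alpha_3s_1=m_1,\qquad\alpha_2s_2+\alpha_3L_2=m_2.
    \end{equation}
    Let $x_k\le m_k$ be the number of large jobs in $H_k$, which is also the number of small jobs in $T_k$. The three schedules make $s_2L_1$, $s_2x_1+L_1x_2$ and $L_2x_1+s_1x_2$ inversions, respectively. Any schedule makes at least $x_1x_2$, because the head that ends first precedes the tail of the other queue. By~\eqref{eq.regret} and~\eqref{eq.alpha}, the expected regret divided by $\lambda_L-\lambda_s$ is at most
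    \[
        \alpha_1s_2L_1+m_2x_1+m_1x_2-x_1x_2\le\alpha_1s_2L_1+m_1m_2,
    \]
    where the inequality is $(m_1-x_1)(m_2-x_2)\ge0$. The right-hand side falls short of $s_2L_1$ by $(\alpha_2+\alpha_3)s_2L_1-m_1m_2$. By~\eqref{eq.alpha}, this amount is $\alpha_3s_2(L_1-s_1)=\delta$ in Case~1, where $m_2=s_2$, and $\alpha_3L_1(s_2-L_2)=\delta$ in Case~2, where $m_1=L_1$.
\end{proof}

\subsection{Adaptivity for \textsc{Min-Expectation}}

In the instances of~\cite[Theorem~7]{DFL}, each of the $K\ge2$ queues holds $m$ jobs: one large job of size $1$, and $m-1$ jobs of size $0$. That theorem gives the bound $4K/(3K+1)$ for the ratio below. The following bound is strictly larger for every $K\ge2$.

\begin{theorem}
    \label{th.gap}
    On these instances, the ratio of the best non-adaptive expected cost to the best adaptive one is at least $3K/(2K+1)-o(1)$ as $m\to\infty$.
\end{theorem}
\begin{proof}
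    Here $\E[I_\sigma]=K(m+1)/2$ and $\Delta=\binom K2m$. By Theorem~\ref{th.exp}, their sum is the best non-adaptive cost.

    Consider the policy that works in rounds, taking one job from each nonempty queue per round, and that empties a queue as soon as its large job has run. Fix two queues, and let $U$ be the smaller of the positions of their large jobs. The first of these two jobs runs in round $U$, when the other queue has at most $m+1-U$ jobs left. The second runs after the first queue has been emptied. So the cross pairs of the two queues have total delay at most $m+1-U$. The two positions are independent and uniform, hence
    \[
        \E[U]=\sum_{t=1}^m\Prob(U\ge t)=\sum_{t=1}^m(t/m)^2\ge m/3.
    \]
    By~\eqref{eq.split}, the ratio is at least
    \[
        \frac{K(m+1)/2+\binom K2m}{K(m+1)/2+\binom K2(2m/3+1)}
        \ \xrightarrow[m\to\infty]{}\ \frac{3K}{2K+1}.\qedhere
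    \]
\end{proof}

\section{Conclusions and Perspectives}

The three guarantees of \textsc{Min-Cost} have a common cause: the delay that it creates between queues does not depend on the scenario. Once this delay is isolated, one inequality on prefix sums settles the worst-case and expected costs, and a count of inversions settles the regret.

Two questions remain. Since \textsc{Min-Cost} does not always minimize the regret when $K\ge3$, it would be useful to know whether a sequence that does can be computed efficiently. We also do not know whether adaptivity can improve the expected cost by a factor larger than $3/2$.

\end{document}
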